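# On Distillation, Equivalence and Reversibility in Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interactive source simulation (NISS) is studied for memoryless sources and targets on arbitrary finite alphabets. First, it is shown that an infeasible target remains infeasible when the agents also receive unlimited noisy samples of that same target. The noise may be arbitrarily weak, provided it is a local channel that transmits no nontrivial event without error. This extends Witsenhausen's theorem from a common bit to every target. Second, sources with maximal correlation below one are classified by their feasible sets. Each class contains a smallest source, its *core*, which is unique up to relabeling and is a single-letter function of every member. The capacity for simulating a dependent core from any member is the value of a finite linear program. Third, two dependent sources with maximal correlation below one can be converted into each other at reciprocal rates if and only if some tensor powers of their minimal sufficient statistics agree up to relabeling. The main tool is a contraction property of Fourier influences under composition of protocols.

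## I. Introduction

In NISS, Alice observes $X^d$ and Bob observes $Y^d$, where the pairs $(X_j,Y_j)$ are independent and identically distributed (IID) according to a source $P$. Without communicating, they produce outputs $U$ and $V$. A target $Q$ is feasible if the law of $(U,V)$ can be brought arbitrarily close to $Q$ by taking $d$ large. The set of feasible targets is denoted by $\mathcal P(P)$.

The subject began with the question of whether noisy common randomness can be purified. Gács and Körner [1] and Witsenhausen [2] showed that it cannot. In particular, a common bit is feasible only if a common part is already present in a single sample. Much less is known about other targets. Necessary conditions were obtained from hypercontractivity in [3] and from Fourier analysis in [4]. For binary sources, Shirani and Heidari [5] showed that the feasible targets with given marginals form a star-convex set, and derived inner and outer bounds for it. Its extent in each direction was studied further in [6]. Feasibility is decidable up to a gap in the error [7], [8], and a polynomial sample bound for each fixed source was given in [9]. These approximation results do not determine when two feasible sets coincide, or when an added resource leaves a target infeasible.

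The closest exact results are of two kinds. The Friedgut–Kalai–Naor theorem and its extensions [10], [11] describe outputs that preserve the maximal correlation of the source. They do not constrain the parts of a target that are more weakly correlated. In *secure* simulation, additional Markov conditions force a protocol to preserve all singular functions of the target [12]–[14]. Ordinary NISS imposes no such conditions.

In this paper, we show that the single-letter phenomenon found by Witsenhausen holds for all finite sources. If a source with maximal correlation below one simulates itself, then it can also be simulated from the part that the protocol copies without change. The contributions are as follows:

- To prove that noisy copies of a target never make it feasible, whatever finite source accompanies them (Theorem 1). This gives an exact identity for the radial function of the star-convex sets of [5] (Corollary 1).
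- To determine when two sources have the same feasible set. For maximal correlation below one, this happens exactly when their cores are isomorphic (Theorem 2).
- To find the capacity for simulating the core, and to characterize reversible conversion, for maximal correlation strictly between zero and one (Theorems 3 and 4).

The term *core*, and the passage to an idempotent power of a self-map, are borrowed from the theory of graph homomorphisms [15]. Lemma 3 adapts the invariance principle [16] as it is used in [7], [8]. The first step of Appendix E uses the spectral mechanism of [12]–[14].

*Notation:* We write $[d]=\{1,\dots,d\}$, $x_-=\max(-x,0)$, $x_+=\max(x,0)$, and $d_{TV}(P,Q)=\sum_z|P(z)-Q(z)|$. The indicator of $A$ is $1_A$. Unmarked norms are $L^2$ norms. The mutual information between the two components of $P$ is $I(P)$.

## II. Problem Formulation and Preliminaries

A *source* is a distribution $P$ on a finite product $\mathcal X\times\mathcal Y$. Letters of zero marginal probability are deleted. Targets are sources in the same sense. In $P\otimes Q$, each agent receives its component of one sample of $P$ and of an independent sample of $Q$.

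**Definition 1 (Feasibility and Equivalence).** A *protocol* from $P$ to $Q$ is a pair of stochastic maps $\mathcal X^d\to\mathcal U$ and $\mathcal Y^d\to\mathcal V$, which use independent private randomness. Its *error* is $d_{TV}(P_{U,V},Q)$. The set $\mathcal P(P)$ consists of all targets, on all finite alphabets, for which the error can be made arbitrarily small. Two sources are *equivalent* if each is feasible for the other.

Feasibility is transitive (Lemma 1), so $P$ and $P'$ are equivalent exactly when $\mathcal P(P)=\mathcal P(P')$. A tensor product of feasible targets is feasible, since disjoint samples can be used for the factors.

**Definition 2 (Quotients).** A *quotient* of $P$ is the law of $(\varphi(X),\psi(Y))$ for deterministic maps $\varphi,\psi$. It is *isomorphic* to $P$, written $\cong$, if both maps are injective, and it is *proper* otherwise. For algebras $\mathcal A$ on $\mathcal X$ and $\mathcal B$ on $\mathcal Y$, the quotient that records their atoms is $P/(\mathcal A,\mathcal B)$.

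The maximal correlation $\rho(P)$ is the largest correlation coefficient between a function of $X$ and a function of $Y$, and is zero if either is constant. We use three facts from [2]:

- $\rho(P\otimes Q)=\max\{\rho(P),\rho(Q)\}$.
- If $Q\in\mathcal P(P)$, then $\rho(Q)\le\rho(P)$.
- $\rho(P)=1$ exactly when $X$ and $Y$ have a nonconstant common function. In that case every target is feasible.

**Fourier Expansion:** The singular value decomposition gives orthonormal bases $1=\xi_0,\xi_1,\dots$ of $L^2(P_X)$ and $1=\eta_0,\eta_1,\dots$ of $L^2(P_Y)$. They satisfy $\mathbb E[\xi_a(X)\eta_a(Y)]=s_a$, all other cross-correlations vanish, and
$$1=s_0\ge s_1=\rho(P)\ge s_2\ge\cdots\ge0.$$
We put $s_a=0$ if only one basis has an element of index $a$. Expanding $f$ and $g$ in the product bases gives
$$\mathbb E[f(X^d)g(Y^d)]=\sum_{\mathbf a}\hat f(\mathbf a)\hat g(\mathbf a)\prod_{j\in[d]}s_{a_j}.\tag{1}$$
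The *degree* of $\mathbf a$ is its number of nonzero entries. The noise operator $N_\gamma$ multiplies terms of degree $k$ by $\gamma^k$. It is the averaging operator that resamples each coordinate with probability $1-\gamma$. We write $N=N_{1/2}$.

Let $E^{\mathcal A}$ be conditional expectation given $\mathcal A$, and let $E_j^{\mathcal A}$ apply it to coordinate $j$ only. This operator commutes with $N_\gamma$. It also commutes with the projection onto the terms that involve exactly a given set of coordinates. The *influence of $j$ relative to $\mathcal A$* is
$$\mathrm{Inf}^{\mathcal A}_j(f)=\|(\mathrm{Id}-E_j^{\mathcal A})Nf\|^2 .$$
For a protocol, put $f_u(x^d)=\Pr(U=u\mid x^d)$ and $g_v(y^d)=\Pr(V=v\mid y^d)$. Its *influence relative to $(\mathcal A,\mathcal B)$* is the largest of the numbers $\mathrm{Inf}_j^{\mathcal A}(f_u)$ and $\mathrm{Inf}_j^{\mathcal B}(g_v)$.

## III. Reducing a Self-Simulation to a Quotient

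A feasible target need not be produced exactly by any finite protocol, so we work with sequences of protocols. To each sequence we attach a finite object that records what it copies.

A protocol is *calibrated* if its output marginals are exactly $Q_U$ and $Q_V$. By maximal coupling, a protocol of error $\epsilon$ can be calibrated by changing each output with probability at most $\epsilon$.

An *event* of a source is a nonempty proper subset of Alice's alphabet or of Bob's alphabet. The two kinds are kept distinct. Given a sequence of protocols and events $A\subset\mathcal U$ and $A'\subset\mathcal X$, let
$$\Delta_n(A,A')=\min_j\Pr\big(1_A(U)\ne1_{A'}(X_j)\big)$$
in the $n$-th protocol. The same definition applies to Bob's events.

**Definition 3 (Simulation and Copy Map).** A *simulation* $F$ of $Q$ from $P$ is a sequence of calibrated protocols with errors tending to zero, such that each $\Delta_n(A,A')$ either tends to zero or has positive lower limit. If it tends to zero, we say that $A$ is *copied*, and write $\sigma_F(A)=A'$.

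Every feasible target has a simulation, obtained by passing to a subsequence. The probability that $1_{A'}(X_j)\neq 1_{A''}(X_k)$ is bounded away from zero unless $(j,A')=(k,A'')$. Hence $\sigma_F$ is a well-defined partial map from events of $Q$ to events of $P$. For large $n$, the sample from which an event is copied is also unique.

**Lemma 1.** Let $F$ be a simulation of $Q$ from $P$, and let $G$ be a simulation of $S$ from $Q$. Then there is a simulation of $S$ from $P$ whose copy map is the partial map $\sigma_F\circ\sigma_G$.

*Proof.* See Appendix A. ∎

The next lemma is the main step. Repeating a self-simulation removes the influence of everything that is not copied.

**Lemma 2.** Let $\Phi$ be a simulation of $P$ from $P$ such that $\sigma_\Phi$ fixes every event in its image. Let $\mathcal A$ and $\mathcal B$ be generated by Alice's and Bob's events in that image. Then, for every $\epsilon>0$, some protocol from $P$ to $P$ has error below $\epsilon$ and influence relative to $(\mathcal A,\mathcal B)$ below $\epsilon$.

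*Proof.* See Appendix B. ∎

**Lemma 3.** Let $\rho(P)<1$, and let $(\mathcal A,\mathcal B)$ be any algebras for which the conclusion of Lemma 2 holds. Then $P$ is feasible for $P/(\mathcal A,\mathcal B)$.

*Proof.* See Appendix C. ∎

For a simulation $\Phi$ of $P$ from $P$, call an event $A$ *periodic* if $\sigma_\Phi^k(A)=A$ for some $k\ge1$. The *periodic quotient* is the quotient of $P$ by the algebras that the periodic events generate.

**Lemma 4.** If $\rho(P)<1$, then the periodic quotient of every simulation of $P$ from $P$ is equivalent to $P$.

*Proof.* Choose $k$ larger than the number of events and divisible by every period. The image of $\sigma_\Phi^k$ is then the set of periodic events, and $\sigma_\Phi^k$ fixes each of them. By Lemma 1, $\sigma_\Phi^k$ is the copy map of a simulation. Lemmas 2 and 3 show that $P$ is feasible for the periodic quotient. The converse holds for every quotient. ∎

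## IV. Noisy Copies of the Target

**Definition 4 (Noisy Channel).** A finite channel $W$ with input alphabet $\mathcal V$ is *noisy* if no nonconstant function of its input can be recovered from its output without error. For $(U,V)\sim Q$, let $V'$ be the output of $W$ on input $V$, and let $Q^W$ be the law of $(U,V')$.

Every channel with positive entries is noisy, however close it is to the identity. So is every erasure channel with positive erasure probability.

**Theorem 1.** Let $P$ and $Q$ be finite sources, and let $W$ be a noisy channel on $\mathcal V$. Then
$$Q\in\mathcal P(P\otimes Q^W)\quad\Longleftrightarrow\quad Q\in\mathcal P(P).$$

*Proof.* Assume the left side. We may also assume $\rho(P)<1$, since otherwise every target is feasible.

The variables $U$ and $V'$ are independent given $V$. Any common function of them is therefore a function of $V$ that can be recovered from $V'$, and so is constant. Thus $\rho(Q^W)<1$. It follows that $\rho(Q)\le\rho(P\otimes Q^W)<1$, and that $S=P\otimes Q$ has $\rho(S)<1$.

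Let $F$ simulate $P\otimes Q^W$ from one sample of $S$ by applying $W$. By assumption there is a simulation $G$ of $S$ from $P\otimes Q^W$. Lemma 1 gives a simulation of $S$ from $S$ with copy map $\sigma_F\circ\sigma_G$.

Each periodic event $B\subset\mathcal Y\times\mathcal V$ of Bob lies in the image of $\sigma_F$. Hence $1_B(Y,V)$ is almost surely a function of $(Y,V')$. Since $Y$ is independent of $(V,V')$ and $W$ is noisy, $1_B(y,\cdot)$ is constant for every $y$.

The periodic quotient is therefore a quotient of the source in which Alice holds $(X,U)$ and Bob holds only $Y$. That source is feasible for $P$, because Alice can generate $U$ privately. By Lemma 4, $S$ is feasible for $P$, and so is $Q$. ∎

When $\rho(Q)>\rho(P)$, the conclusion also follows from tensorization of maximal correlation. This includes Witsenhausen's case of a common bit. Theorem 1 needs no information about why $Q$ is infeasible.

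The star-convex sets of [5] are centered at product distributions. Along the ray toward $Q$, define
$$Q_t=tQ+(1-t)Q_UQ_V,\qquad \tau_Q(P)=\max\{t\in[0,1]:Q_t\in\mathcal P(P)\}.$$
The maximum exists because the feasible set is closed for fixed alphabets.

**Corollary 1.** For all finite sources $P,Q$ and all $t\in[0,1]$,
$$\tau_Q(P\otimes Q_t)=\max\{\tau_Q(P),t\}.\tag{2}$$
Moreover, if $\mathcal P(P)\subsetneq\mathcal P(Q)$, then a continuum of distinct feasible sets lies strictly between the two.

*Proof.* The inequality $\ge$ is immediate. For $t'>t$, the source $Q_t$ is obtained from $Q_{t'}$ by keeping $V$ with probability $t/t'$ and otherwise resampling it from $Q_V$. This channel is noisy. By Theorem 1, $Q_{t'}\in\mathcal P(P\otimes Q_t)$ implies $t'\le\tau_Q(P)$, which proves (2).

If $\mathcal P(P)\subsetneq\mathcal P(Q)$, then $\tau_Q(P)<1$. The sets $\mathcal P(P\otimes Q_t)$ with $\tau_Q(P)<t<1$ lie between the two. By (2), they differ from each other and from both ends. ∎

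## V. Sources with the Same Feasible Set

Equivalent sources have equal maximal correlation, and the sources with $\rho=1$ form one class. This section classifies the others.

**Definition 5 (Core).** A source $C$ with $\rho(C)<1$ is a *core* if no proper quotient of $C$ is equivalent to $C$.

**Theorem 2.** Let $P$ and $P'$ be finite sources with maximal correlation below one.

**i)** $\mathcal P(P)=\mathcal P(P')$ if and only if $P$ and $P'$ have a common quotient that is equivalent to both.

**ii)** Up to isomorphism, exactly one core $P^\circ$ is equivalent to $P$. It is a quotient of every source equivalent to $P$. Consequently,
$$\mathcal P(P)=\mathcal P(P')\quad\Longleftrightarrow\quad P^\circ\cong(P')^\circ .$$

**iii)** In every simulation of $P^\circ$ from $P$, the copied events separate the letters of both output alphabets.

*Proof.* i) Sufficiency is immediate. For necessity, let $F$ simulate $P'$ from $P$, and let $G$ simulate $P$ from $P'$. Let $\mathcal E$ and $\mathcal E'$ be the sets of periodic events of $\sigma_F\circ\sigma_G$ and $\sigma_G\circ\sigma_F$, respectively. The maps $\sigma_G:\mathcal E\to\mathcal E'$ and $\sigma_F:\mathcal E'\to\mathcal E$ are bijections. Consider the random vectors
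$$J=(1_A)_{A\in\mathcal E}\ \text{ under }P,\qquad J'=(1_{\sigma_G(A)})_{A\in\mathcal E}\ \text{ under }P'.$$
Each contains the events of both agents.

Partition $\mathcal E$ according to the index of the sample from which $G$ copies each event. Along a subsequence, this partition is constant. Different samples are independent. Taking limits shows that the law of $J$ is the product, over the blocks of the partition, of the corresponding marginals of $J'$.

Hence $H(J)\ge H(J')$. Equality holds only if the blocks of $J'$ are independent, in which case $J$ and $J'$ have the same law. The same argument applied to $F$ gives $H(J')\ge H(J)$, since entropy does not depend on the indexing. So the laws agree, and the two periodic quotients are isomorphic. By Lemma 4, they are equivalent to $P$ and to $P'$.

ii) Among the quotients equivalent to $P$, one with the fewest letters is a core. Let $C$ be any core in the class, and let $S$ be any member of the class. By i), they have a common quotient in the class. It cannot be a proper quotient of $C$, so $C$ is a quotient of $S$. Two cores in the class are thus quotients of each other, and are isomorphic.

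iii) Let $G$ simulate $P^\circ$ from $P$, and let $F$ simulate $P$ from $P^\circ$. By Lemma 4 and Definition 5, the periodic events of $\sigma_F\circ\sigma_G$ separate the letters of $P^\circ$. These events lie in the domain of $\sigma_G$. ∎

**Remark 1.** Theorem 2 gives an exact single-letter test for recovery. If $C$ is a core and $P\in\mathcal P(C)$, then $C$ is feasible for $P$ if and only if $C$ is a quotient of $P$. The theorem does not give an algorithm for finding the core. The core is one of finitely many quotients, but deciding which one is a feasibility question.

**Remark 2.** The core can be larger than the part carrying the maximal correlation, and smaller than the minimal sufficient statistic. Let $B_s$ be a pair of fair bits with correlation $s$. Let $Z$ be uniform on $\{(0,0),(0,1),(1,0)\}$, so that $\rho(Z)=1/2$. The source $B_{0.9}\otimes Z\otimes B_{0.3}$ is its own minimal sufficient statistic, and is equivalent to its proper quotient $B_{0.9}\otimes Z$. It is not equivalent to $B_{0.9}$. Indeed, by reverse hypercontractivity [17], an event of Alice and an event of Bob with fixed positive probabilities have joint probability bounded away from zero under all powers of $B_{0.9}$. So $Z$ is infeasible for $B_{0.9}$.

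## VI. Simulation Rates and Reversibility

**Definition 6 (Simulation Capacity).** Let $I(Q)>0$. A rate $r$ is *achievable* if there are protocols from $n$ samples of $P$ to $Q^{\otimes m}$, with $m/n\to r$ and error tending to zero. The supremum of the achievable rates is $\mathrm{Cap}(P,Q)$.

Data processing and continuity of entropy give
$$\mathrm{Cap}(P,Q)\le I(P)/I(Q).\tag{3}$$
A diagonal argument shows that the supremum is achievable.

One way to simulate $Q$ is to split it into independent pieces and read each piece from one sample. Let $S_1,\dots,S_L$ represent the isomorphism classes of quotients of $Q$, other than the one-point source. For $\nu\in\mathbb Z_{\ge0}^L$, put $S^\nu=\bigotimes_kS_k^{\otimes\nu_k}$. The sets
$$\mathcal N=\{\nu:S^\nu\cong Q\},\qquad\mathcal M=\{\mu:S^\mu\text{ is a quotient of }P\}$$
are finite. Define
$$\Lambda(P,Q)=\max\Big\{\sum_{\nu\in\mathcal N}x_\nu:\ \sum_{\nu\in\mathcal N}x_\nu\nu=\sum_{\mu\in\mathcal M}y_\mu\mu,\ \ \sum_{\mu\in\mathcal M}y_\mu=1,\ \ x,y\ge0\Big\}.\tag{4}$$

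Call a sequence of protocols as in Definition 6 *letterwise* if there are $\epsilon_n\to0$ such that the following holds for all but $o(n)$ indices $i\in[m]$. The events $A$ satisfying
$$\Pr\big(1_A(U_i)\ne1_{A'}(X_j)\big)\le\epsilon_n\quad\text{for some }j\text{ and }A'\tag{5}$$
separate the letters of $\mathcal U$, and the corresponding statement holds for Bob.

**Lemma 5.** Let $I(Q)>0$. Suppose that $\mathrm{Cap}(P,Q)$ is positive and is achieved by a letterwise sequence. Then $\mathrm{Cap}(P,Q)=\Lambda(P,Q)=b/a$ for some positive integers $a,b$ such that $Q^{\otimes b}$ is a quotient of $P^{\otimes a}$.

*Proof.* See Appendix D. ∎

**Theorem 3.** If $0<\rho(P)<1$, then $\mathrm{Cap}(P,P^\circ)=\Lambda(P,P^\circ)$. This rate is rational, and a deterministic protocol of finite blocklength attains it with zero error.

*Proof.* The capacity is at least one, since $P^\circ$ is a quotient of $P$. Take a sequence that achieves it. Let $\epsilon_n$ be the least number for which the separation property in (5) holds for every $i$ and both agents, and let $i_n$ be a worst index.

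If $\epsilon_n$ stays bounded away from zero along a subsequence, keep only output $i_n$, calibrate it, and pass to a further subsequence. The result is a simulation of $P^\circ$ that violates Theorem 2 iii). Thus $\epsilon_n\to0$, and Lemma 5 applies. ∎

The core ignores parts of a source that can be regenerated by spending more samples. When samples are counted, those parts matter too. Let $\bar P$ be the quotient that merges letters $x$ with equal $P_{Y|X=x}$ and letters $y$ with equal $P_{X|Y=y}$. It is the pair of minimal sufficient statistics. With private randomness, $P$ and $\bar P$ can be converted into each other exactly, sample for sample.

**Theorem 4.** Let $P$ and $Q$ be finite sources with maximal correlations in $(0,1)$. Then
$$\mathrm{Cap}(P,Q)\,\mathrm{Cap}(Q,P)\le1,$$
with equality if and only if $\bar P^{\otimes a}\cong\bar Q^{\otimes b}$ for some positive integers $a,b$. In that case $\mathrm{Cap}(P,Q)=b/a$.

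*Proof.* See Appendix E. ∎

**Remark 3.** The assumption $\rho<1$ is needed in Theorems 2 and 4. Common bits of biases $1/2$ and $1/3$ can be converted reversibly, at the ratio of their entropies. Their only common quotient is the one-point source, and no positive powers of them are isomorphic.

## VII. Conclusion

For finite memoryless sources, noisy copies of a target were shown to have no effect on its feasibility. Sources without a common part were classified by their cores, and the reversible conversions between them were determined. Two questions remain open here: whether the core can be computed from a rational source, and whether equality in (3) in one direction already forces the isomorphism in Theorem 4.

## Appendix A: Proof of Lemma 1

Suppose the $n$-th protocol of $G$ uses $d_n$ samples. Produce them by independent runs of the $k_n$-th protocol of $F$. Choose $k_n$ to increase so fast that $d_n$ times the error of that protocol tends to zero.

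The composed protocols have vanishing error. Alice's intermediate letters $U_1,\dots,U_{d_n}$ are exactly IID with law $Q_U$, and likewise for Bob. Hence the composed protocols are calibrated, and the quantities $\Delta_n$ of $G$ are unchanged. We treat Alice, whose final output is denoted by $T$.

If $\sigma_G(A)=A''$ and $\sigma_F(A'')=A'$, the triangle inequality gives $\Delta_n(A,A')\to0$ for the composition.

Conversely, suppose that along a subsequence $1_A(T)$ and $1_{A'}(X_{i,j})$ disagree with probability $o(1)$. Here $X_{i,j}$ is sample $j$ of run $i$, and both indices may depend on $n$. The two indicators are independent given $U_i$. Let their conditional means be $\alpha(U_i)$ and $\beta(U_i)$, and put $A''=\{u:\alpha(u)\ge1/2\}$. Then
$$\Pr\big(1_A(T)\ne1_{A''}(U_i)\big)=\mathbb E\min(\alpha,1-\alpha)\le\mathbb E[\alpha(1-\beta)+(1-\alpha)\beta]=o(1).$$
Consequently, $1_{A''}(U_i)$ and $1_{A'}(X_{i,j})$ also disagree with probability $o(1)$.

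Along a further subsequence $A''$ is constant. It has the same probability as $A$, so it is nonempty and proper. Definition 3 now gives $\sigma_G(A)=A''$ and $\sigma_F(A'')=A'$. Thus the composition satisfies Definition 3 and has the stated copy map. ∎

## Appendix B: Proof of Lemma 2

We prove the estimates for Alice. Bob's are identical. For $h\in L^2(P_X)$, let $\Phi_nh$ be the conditional expectation of $h(U)$ given Alice's inputs in the $n$-th protocol of $\Phi$. By calibration, $\Phi_n$ is an $L^2$ contraction that preserves constants and means.

**Step 1: One sample.** We claim that there are $\delta\in(0,1)$ and $\epsilon_n\to0$ such that, for all large $n$ and all $j,h$,
$$\mathrm{Inf}_j^{\mathcal A}(\Phi_nh)\le\frac{1-\delta}{4}\|(\mathrm{Id}-E^{\mathcal A})h\|^2+\epsilon_n\|h\|^2.\tag{6}$$

First let $h$ be $\mathcal A$-measurable. Then $h(U)$ is determined by the indicators $1_A(U)$ with $A$ in the image of $\sigma_\Phi$. Each such $A$ is fixed by $\sigma_\Phi$, so $1_A(U)$ agrees with some $1_A(X_k)$ with probability $1-o(1)$. Hence $\Phi_nh$ is within $o(1)\|h\|$ of a function that is $\mathcal A$-measurable in every coordinate. Such a function has zero relative influences. Therefore $\mathrm{Inf}_j^{\mathcal A}(\Phi_nh)=o(1)\|h\|^2$, uniformly in $j$ and $h$.

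Next let $E^{\mathcal A}h=0$ and $\|h\|=1$. The part of $\Phi_nh$ that involves coordinate $j$ alone is $h'(x)=\mathbb E[h(U)\mid X_j=x]$. Put $\theta=\|(\mathrm{Id}-E^{\mathcal A})h'\|^2$. All other terms involving $j$ have degree at least two, and their total squared norm is at most $1-\theta$. Thus
$$\mathrm{Inf}_j^{\mathcal A}(\Phi_nh)\le\frac\theta4+\frac{1-\theta}{16}.\tag{7}$$

For large $n$, the number $\theta$ is bounded away from one, uniformly in $j$ and $h$. Otherwise, take a subsequence on which $\theta\to1$, and on which both $h$ and the law of $(U,X_j)$ converge. In the limiting coupling, $h'(X)=\mathbb E[h(U)\mid X]$ satisfies
$$\|(\mathrm{Id}-E^{\mathcal A})h'\|=\|h\|=1.$$
This forces $h(U)=h'(X)$ almost surely. By Definition 3, every level set of $h'$ is then the image under $\sigma_\Phi$ of the corresponding level set of $h$. So $h'$ is $\mathcal A$-measurable, contradicting the last display.

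The right side of (7) is therefore at most $(1-\delta)/4$ for a fixed $\delta>0$. The square root of $\mathrm{Inf}_j^{\mathcal A}(\Phi_nh)$ is a seminorm in $h$. Splitting a general $h$ into $E^{\mathcal A}h$ and $(\mathrm{Id}-E^{\mathcal A})h$ proves (6).

**Step 2: Tensorization.** Let $M_j$ be the positive semidefinite operator on $L^2(P_X)$ whose quadratic form is $\mathrm{Inf}_j^{\mathcal A}(\Phi_nh)$. On one coordinate, $N$ fixes constants and halves centered functions. Hence (6) reads
$$M_j\preceq(1-\delta)N(\mathrm{Id}-E^{\mathcal A})N+\epsilon_n\mathrm{Id}.$$
For a constant $c$ and a centered $h$, we also have $\|N\Phi_n(c+h)\|^2\le c^2+\|h\|^2/4$. That is,
$$\Phi_n^*N^2\Phi_n\preceq N^2.$$

Let $f\in L^2(P_X^{\otimes d})$, and replace each of its inputs by an independent run of the $n$-th protocol. The resulting function is $\Phi_n^{\otimes d}f$. The relative influence of sample $j$ of run $i$ is a quadratic form in $f$. Its operator is the tensor product of $M_j$ in position $i$ and $\Phi_n^*N^2\Phi_n$ in all other positions. Inequalities between positive semidefinite operators are preserved by tensor products, so
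$$\mathrm{Inf}_{(i,j)}^{\mathcal A}(\Phi_n^{\otimes d}f)\le(1-\delta)\,\mathrm{Inf}_i^{\mathcal A}(f)+\epsilon_n\|f\|^2.\tag{8}$$

**Step 3: Iteration.** Take $\delta$ valid for both agents, and fix $\epsilon>0$. Let $\iota$ be the infimum of the relative influence over all protocols from $P$ to $P$ with error below $\epsilon$.

Fix one such protocol and feed it with runs of the $n$-th protocol of $\Phi$. Its number of inputs is fixed, so the error stays below $\epsilon$ for large $n$. Letting $n\to\infty$ in (8) shows that $\iota$ is at most $1-\delta$ times the relative influence of the chosen protocol. Thus $\iota\le(1-\delta)\iota$, and $\iota=0$. ∎

## Appendix C: Proof of Lemma 3

Write $R=P/(\mathcal A,\mathcal B)$ and $\rho=\rho(P)$. If $\rho=0$, private randomness suffices, so assume $0<\rho<1$. We first simulate $P$ from $R$ together with correlated Gaussians, and then show that $R$ can supply the Gaussians.

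Fix $\kappa\in(0,1)$. The parameters $\gamma,D,\lambda,\epsilon$ below are chosen in that order. Implied constants depend only on $P$. Let $(f_u),(g_v)$ describe a protocol whose error and relative influence are below $\epsilon\le\kappa$.

**Step 1: Low degree.** Choose $\gamma<1$ with $\sup_k\rho^k(1-\gamma^{2k})\le\kappa$, and choose $D$ with $\gamma^D\le\kappa$. Let $p_u$ and $q_v$ be the parts of degree at most $D$ of $N_\gamma f_u$ and $N_\gamma g_v$. By (1), smoothing changes each $\mathbb E[f_ug_v]$ by at most $\kappa$. Truncation changes each smoothed function by at most $\kappa$ in norm.

The *ordinary influence* of $j$ on a polynomial is the squared norm of the terms involving $j$. For each $p_u$ or $q_v$, these influences sum to at most $D$. Let $\mathcal H$ be the set of coordinates with ordinary influence above $\lambda$ on one of these polynomials. Then $|\mathcal H|\le(|\mathcal X|+|\mathcal Y|)D/\lambda$.

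For every $j\in\mathcal H$, apply $E_j^{\mathcal A}$ to each $p_u$ and $E_j^{\mathcal B}$ to each $q_v$. This increases neither degrees nor ordinary influences. It changes each polynomial by at most $|\mathcal H|2^D\sqrt\epsilon$ in norm, which is at most $\kappa$ for small $\epsilon$. Keeping the same names, we have
$$\sum_up_u=1,\qquad\|p_u\|\le1,\qquad\mathbb E(p_u)_-^2\le4\kappa^2,\qquad\mathbb E[p_uq_v]=P(u,v)+O(\kappa),\tag{9}$$
and likewise for Bob. The samples in $\mathcal H$ now enter only through $R$.

**Step 2: Gaussian replacement.** For each $j\notin\mathcal H$, replace the pair of vectors $(\xi_a(X_j))_{a\ge1}$ and $(\eta_a(Y_j))_{a\ge1}$ by centered jointly Gaussian vectors with the same covariances. Do this independently for different $j$. The first, second and fourth statements in (9) are preserved.

For the third statement we use hypercontractivity in the following form [16, Section 3]. There is $K=K(P_X)$ such that $\|p\|_3\le K^D\|p\|_2$ for every multilinear polynomial of degree at most $D$ in independent vectors, each of which is distributed as $(\xi_a(X))_{a\ge1}$ or is standard Gaussian.

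Let $\zeta(x)=x_-^4/(1+x^2)$. This function has a bounded third derivative, and
$$\zeta(x)\le x_-^2\le\kappa+2\zeta(x)/\kappa.$$
Replace the coordinates one at a time. At coordinate $j$, write $p_u=p'+p''$, where $p''$ collects the terms involving $j$, and expand $\zeta$ about $p'$. The terms through order two have the same expectation before and after the replacement. The remainder is $O(\|p''\|_3^3)=O(K^{3D}\|p''\|^3)$.

The total change in $\mathbb E\zeta(p_u)$ is therefore $O(K^{3D}D\sqrt\lambda)$. Choose $\lambda$ so that this is at most $\kappa^2$ for both agents. After the replacement, $\mathbb E(p_u)_-^2=O(\kappa)$.

Let Alice output $u$ with probability $(p_u)_+/\sum_{u'}(p_{u'})_+$. The denominator is at least one. This probability vector is within $2\sum_u(p_u)_-$ of $(p_u)_u$ in $\ell^1$. Bob proceeds likewise. We obtain a protocol of error $O(\sqrt\kappa)$ that uses finitely many samples of $R$ and finitely many Gaussian pairs with correlations $s_a\le\rho$. Its output probabilities are continuous in the Gaussian inputs.

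**Step 3: The quotient satisfies $\rho(R)=\rho$.** Suppose $\rho(R)<\rho$. The input of the protocol in Step 2 has an expansion of the form (1), in products of singular functions of $R$ and Hermite polynomials. The singular value $\rho$ occurs only for linear forms in the Gaussians of correlation $\rho$. Every other nonconstant basis function has singular value at most
$$\rho'=\max\big(\{\rho(R),\rho^2\}\cup\{s_a:s_a<\rho\}\big)<\rho.$$

Let $\Gamma$ be the orthogonal projection of $\xi_1(U)$ onto those linear forms. As $\kappa\to0$, the variables $\xi_1(U)$ and $\eta_1(V)$ have means tending to $0$, variances tending to $1$, and covariance tending to $\rho$. The Cauchy–Schwarz inequality gives
$$\rho^2\le\rho^2\|\Gamma\|^2+\rho'^2(1-\|\Gamma\|^2)+o(1).$$
Thus $\|\Gamma\|\to1$, and so $\|\xi_1(U)-\Gamma\|\to0$. Since $\Gamma$ is Gaussian, the finitely valued variable $\xi_1(X)$ would be standard Gaussian. This is impossible.

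**Step 4: Removing the Gaussians.** As in [2], the agents form normalized sums of a maximally correlated pair of standardized functions over fresh samples of $R$. By Step 3 and the central limit theorem, these sums converge in law to a Gaussian pair of correlation $\rho$. Mixing in private Gaussian noise gives any smaller correlation. The output probabilities in Step 2 are bounded and continuous, so $R$ alone attains error $O(\sqrt\kappa)$. Let $\kappa\to0$. ∎

## Appendix D: Proof of Lemma 5

The program (4) has integer coefficients. It is feasible because $0\in\mathcal M$, and bounded because $0\notin\mathcal N$. So it has a rational optimal solution. Let $a$ be a common denominator, and put $b=a\sum_\nu x_\nu$. Then
$$Q^{\otimes b}\cong S^{\sum_\nu ax_\nu\nu}\cong\bigotimes_\mu(S^\mu)^{\otimes ay_\mu},$$
which is a quotient of $P^{\otimes a}$. Hence $\mathrm{Cap}(P,Q)\ge\Lambda(P,Q)=b/a$.

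For the converse, discard the $o(n)$ exceptional outputs of the letterwise sequence. For each remaining output and each of its events satisfying (5), fix a *witness* $(j,A')$. Do the same for Bob. Fix an integer $K>\log_2(|\mathcal X||\mathcal Y|)$.

Consider any set of at most $K$ remaining outputs. The joint law of their witness indicators is within $o(1)$ of the law of the corresponding events under independent samples of $Q$, uniformly in the chosen set. Both laws belong to finite lists that do not depend on $n$. For large $n$ they are therefore equal.

Let $S_{ij}$ be the quotient of $P$ generated by the witnesses of output $i$ at sample $j$. Applying the equality of laws to one output gives
$$Q\cong\bigotimes_jS_{ij}.$$
Now fix $j$, and view the $S_{ij}$ as random variables on $\mathcal X\times\mathcal Y$. Any $K$ or fewer of them are independent. Since $K$ independent nonconstant variables require $2^K$ sample points, fewer than $K$ of them are nonconstant. So all of them are independent, and $\bigotimes_iS_{ij}$ is a quotient of $P$.

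Count the pieces of each isomorphism type, first by outputs and then by samples. This gives $\sum_i\nu^{(i)}=\sum_{j\in[n]}\mu^{(j)}$, with $\nu^{(i)}\in\mathcal N$ and $\mu^{(j)}\in\mathcal M$. Dividing by $n$ yields a feasible solution of (4) with value $(m-o(n))/n$. Thus $\mathrm{Cap}(P,Q)\le\Lambda(P,Q)$. ∎

## Appendix E: Proof of Theorem 4

The inequality follows from (3). If $\bar P^{\otimes a}\cong\bar Q^{\otimes b}$, the rates $b/a$ and $a/b$ are achievable, so equality holds and $\mathrm{Cap}(P,Q)=b/a$.

Conversely, assume equality. We may take $P=\bar P$ and $Q=\bar Q$. By (3), the two capacities are $r=I(P)/I(Q)$ and $1/r$. Fix sequences that achieve them. We show that they are letterwise. Each statement is written for Alice and for the direction from $P$ to $Q$, and is proved simultaneously for both agents and both directions.

We discard $o(n)$ output indices finitely many times. The symbol $\approx$ means that the $L^2$ distance tends to zero, uniformly over the retained indices $i$. By continuity of entropy, the entropy of any letter-by-letter function of the outputs is within $o(n)$ of its value under $Q^{\otimes m}$.

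**Step 1: Singular functions are preserved.** We have
$$\sum_iI(V_i;X^n)\le I(V^m;X^n)+o(n)\le nI(P)+o(n)=\sum_iI(V_i;U_i)+o(n).$$
Since $U_i-X^n-V_i$ is a Markov chain, it follows that $\sum_iI(V_i;X^n\mid U_i)=o(n)$. After discarding indices, each term is $o(1)$.

Let $(h,k)$ be a singular pair of $Q$ with singular value $s\in(0,1)$. Put $f=\mathbb E[h(U_i)\mid X^n]$ and $g=\mathbb E[k(V_i)\mid Y^n]$. Let $T$ be the conditional expectation operator from functions of $Y^n$ to functions of $X^n$. By Pinsker's inequality,
$$Tg=\mathbb E[k(V_i)\mid X^n,U_i]\approx\mathbb E[k(V_i)\mid U_i]\approx s\,h(U_i).$$
Hence $h(U_i)\approx f$ and $Tg\approx sf$. Symmetrically $T^*f\approx sg$, so $TT^*f\approx s^2f$.

Since $\rho(P)<1$, the set of finite products of singular values of $P$ accumulates only at zero. Thus $h(U_i)$ is within $o(1)$ of the span of the product basis functions with singular value $s$. In such a function of degree at least two, every factor has singular value greater than $s$.

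**Step 2: A chain of algebras.** Let $t_1>\dots>t_M$ be the singular values in $(0,1)$ that occur for $P$ or $Q$. For $S\in\{P,Q\}$, let $\mathcal L_\ell(S)$ be Alice's singular space for $t_\ell$, which may be zero. Let $\mathcal A_\ell(S)$ be the algebra generated by $\mathcal L_1(S),\dots,\mathcal L_\ell(S)$, with $\mathcal A_0(S)$ trivial. Letters on which all these functions agree have the same conditional law of Bob's letter. Since $S=\bar S$, the algebra $\mathcal A_M(S)$ separates all letters.

Define the linear space of centered functions
$$\mathcal W_\ell(S)=\{h-E^{\mathcal A_{\ell-1}(S)}h:\ h\in\mathcal L_\ell(S)\}.$$
Let $\mathcal A_{\ell,c}(S)$ be generated by $\mathcal A_{\ell-1}(S)$ and the functions in $\mathcal W_\ell(S)$ that take at most $c$ values. As $c$ runs from $1$ to the largest alphabet size, these algebras increase from $\mathcal A_{\ell-1}(S)$ to $\mathcal A_\ell(S)$.

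We obtain a finite chain of stages $\alpha=(\ell,c)$. Let $Z_\alpha$ list the $\mathcal A_\alpha(P)$-atoms of $X_1,\dots,X_n$. We prove two statements by induction along the chain.

**(a)** For each retained $i$, the algebra $\mathcal A_\alpha(Q)$ is generated by events $A$ such that $1_A(U_i)\approx1_{A'}(X_j)$ for some $j$ and some $A'\in\mathcal A_\alpha(P)$.

**(b)** For every function $h$ on $\mathcal U$, we have $\mathbb E[h(U_i)\mid Z_\alpha]\approx(E^{\mathcal A_\alpha(Q)}h)(U_i)$.

Both hold at the first stage, where the algebras are trivial.

**Step 3: Statement (a), in both directions, implies (b).** Let $\tilde U_i$ be the $\mathcal A_\alpha(Q)$-atom of $U_i$. Let $H_P$ and $H_Q$ be the entropies of the two single-letter partitions at stage $\alpha$.

By (a) and Fano's inequality, $H(\tilde U^m\mid Z_\alpha)=o(n)$. Hence $rH_Q\le H_P$. The reverse direction gives $H_P/r\le H_Q$. Therefore
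$$rH_Q=H_P,\tag{10}$$
and so $H(Z_\alpha\mid\tilde U^m)=o(n)$. It follows that
$$\sum_iH(U_i\mid\tilde U_i,Z_\alpha)\ge H(U^m\mid\tilde U^m,Z_\alpha)\ge H(U^m\mid\tilde U^m)-o(n)=\sum_iH(U_i\mid\tilde U_i)-o(n).$$
After discarding indices, $I(U_i;Z_\alpha\mid\tilde U_i)=o(1)$. Pinsker's inequality gives
$$\mathbb E[h(U_i)\mid\tilde U_i,Z_\alpha]\approx(E^{\mathcal A_\alpha(Q)}h)(U_i).$$
By (a), the right side is within $o(1)$ of a function of $Z_\alpha$. Conditioning on $Z_\alpha$ proves (b).

**Step 4: Statement (a) at the next stage.** Consider the stage $(\ell,c)$ with $c\ge2$. Its algebra for $Q$ is generated by $\mathcal A_{\ell,c-1}(Q)$ and finitely many functions $w\in\mathcal W_\ell(Q)$, each of which takes $c$ values and is not $\mathcal A_{\ell,c-1}(Q)$-measurable. Fix such a function $w=h-E^{\mathcal A_{\ell-1}(Q)}h$, where $h\in\mathcal L_\ell(Q)$.

By Step 1, $h(U_i)$ is within $o(1)$ of a function of $Z_{\ell,1}$ plus a sum $\sum_jh_j(X_j)$ with $h_j\in\mathcal L_\ell(P)$. Subtract the conditional expectation given $Z_{\ell,1}$, and use (b) at that stage. This gives
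$$w(U_i)\approx\sum_jw_j(X_j),\qquad w_j\in\mathcal W_\ell(P).\tag{11}$$

Take any sequence of retained indices, and order the summands in (11) by decreasing norm. Their squared norms have bounded sum, so the $j$-th norm is $O(j^{-1/2})$. Along a subsequence, each $w_j$ converges to some $w_j^*\in\mathcal W_\ell(P)$.

Split the sum at an index that tends to infinity sufficiently slowly. The initial part converges in $L^2$ to $\sum_jw_j^*(X_j)$. The summands in the remainder are uniformly small, because $\mathcal X$ is finite. By the central limit theorem, the remainder converges in law to an independent Gaussian whose variance is the limit of its variances.

The total has the law of $w(U)$, which has $c$ values. So the Gaussian is degenerate, and the remainder tends to zero in $L^2$. Let $c_j$ be the number of values of $w_j^*$. A sum of finite sets of reals with sizes $c_j$ has at least $1+\sum_j(c_j-1)$ elements. Therefore
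$$\sum_j(c_j-1)\le c-1.$$
In particular, only finitely many $w_j^*$ are nonzero. At least one is, since $w$ is not constant.

Suppose two or more are nonzero. Then each takes fewer than $c$ values, so $w(U_i)$ is within $o(1)$ of a function of $Z_{\ell,c-1}$. By (b), $w$ is then $\mathcal A_{\ell,c-1}(Q)$-measurable, contrary to its choice.

So exactly one summand survives. The level sets of $w$ are copied from the level sets of that summand, which lie in $\mathcal A_{\ell,c}(P)$. Every sequence of retained indices has a subsequence with this property, so the copying error tends to zero uniformly. This proves (a) and completes the induction.

**Step 5: Conclusion.** At the last stage, (a) says that the sequence from $P$ to $Q$ is letterwise. By Lemma 5, $r=b/a$ with $Q^{\otimes b}$ a quotient of $P^{\otimes a}$. Equation (10) at the last stage, applied to both agents, gives
$$bH(Q_U)=aH(P_X),\qquad bH(Q_V)=aH(P_Y).$$
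A deterministic map that preserves entropy is injective on the support. Both quotient maps are therefore bijections, and $P^{\otimes a}\cong Q^{\otimes b}$. ∎
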